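\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\on}{\operatorname}
\newcommand{\Tri}{{\boldsymbol{\Delta}}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{\bf Exponentially accurate Mat\'ern inference from point data with bivariate splines, and a matching lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
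\maketitle

\begin{abstract}
Spline representations of a Mat\'ern field converge only algebraically, whatever their degree, because the field is rough. We show that inference from point observations can nevertheless converge exponentially, and we determine how many spline coefficients this takes. Consider a stationary planar Mat\'ern field of any smoothness and $n$ sites in the unit square at mutual distances at least $q$. We construct a random spline with $\mathcal{O}(n\log^3(1/(\eps q)))$ B-coefficients whose law at the sites is within $\eps$ of the exact law in total variation. It is a Gaussian Markov random field for integer smoothness and a sum of polylogarithmically many such fields otherwise. It gives computable two-sided bounds on the exact Gaussian likelihood. Conversely, when $\eps$ is below a fixed power of $q$, approximating a normalised kriging surface with non-negligible weights within $\eps$ in $L^2$ takes order $n\log^3(1/\eps)$ B-coefficients, for triangles of any shape and any choice of degrees. For well spread sites, and spline fields whose covariance is dominated by the Mat\'ern covariance, the least number of B-coefficients giving total variation error $\eps$ at the sites has exact order $n\log^3(n/\eps)$. The proof also shows that the exponent $1/3$ in the $hp$ finite element rate $\exp(-bN^{1/3})$ for a planar corner singularity is optimal over all triangulations.
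\end{abstract}

\section{Introduction}
\label{sec:intro}

Most models for spatially referenced data contain a latent Gaussian field (GF). In the plane the usual choice is the stationary field $x$ with Mat\'ern covariance
\begin{equation}\label{matern}
\on{cov}(x(\bv),x(\bv+\bu))=r(\bu)=\frac{\sigma^2}{2^{\nu-1}\Gamma(\nu)}(\kappa|\bu|)^\nu K_\nu(\kappa|\bu|),
\end{equation}
with smoothness $\nu>0$ and inverse range $\kappa>0$. The overall scale plays no role below, so we take $\sigma^2=(4\pi\nu\kappa^{2\nu})^{-1}$. Then $x$ solves the stochastic partial differential equation (SPDE)
\begin{equation}\label{spde}
(\kappa^2-\Delta)^{\alpha/2}x=W,\qquad \alpha=\nu+1,
\end{equation}
driven by white noise $W$ \citep{whittle}. A direct evaluation of the likelihood of $n$ observations takes $\mathcal{O}(n^3)$ operations. \citet{lrl} discretised (\ref{spde}) with linear finite elements and obtained a Gaussian Markov random field (GMRF), to which sparse matrix methods apply.

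\citet{lgl} replaced the linear elements by bivariate splines of higher degree. Their experiments show that the best degree depends on the problem, and they suggested two further steps: letting the degree vary between triangles, and using smoother splines. Behind both lies the question of how much a well chosen spline space can gain. The theory developed since then gives algebraic rates for the field and its covariance \citep{bkk,cox}, studies mass lumping \citep{abs}, and identifies mesh sizes that preserve posterior contraction rates \citep{say}. For the field itself only algebraic rates are possible. Its Karhunen--Lo\`eve eigenvalues on a square are of order $j^{-\alpha}$, so the mean square error with $N$ basis functions is at least of order $N^{-\nu}$. The error matters for inference: \citet{guinness} found that the standard approximation biases parameter estimates from noise-free gridded data, even at double resolution. Exponentially convergent Markov approximations are known on an interval \citep{bms}, where fields with integer $\alpha$ have an exact state space form.

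Inference from point data, however, involves only the functions $r(\cdot-\bs_i)$ centred at the sites $\bs_i$, and each of these is analytic except at one point. Such functions are the natural target of the $hp$-version of the finite element method, which combines geometric refinement with high degree and attains the error $\exp(-bN^{1/3})$ in the plane \citep{guo}. In one dimension the corresponding exponent $1/2$ is known to be optimal \citep{devore,gui}. We know of no corresponding lower bound in the plane that allows all triangulations and all degrees. Triangles may be arbitrarily thin, and a single triangle of high degree may pass close to many singularities.

In this paper we prove matching upper and lower bounds. The upper bound adapts $hp$ techniques to smooth splines. It shows that for polynomially separated sites, $\mathcal{O}(n\log^3n)$ coefficients make the spline model statistically indistinguishable from the Mat\'ern model at the sites. The lower bound is the main new argument. It shows that, at high accuracy, each site costs order $\log^3(1/\eps)$ coefficients, that sites cannot share this cost, and that bounded degree loses a power of $1/\eps$. These are statements about piecewise polynomial representations. Other methods can also be exponentially accurate. In particular, \citet{sko} obtain sparse inverse Cholesky factors for Green's functions of elliptic boundary value problems in nearly linear time, which is less than the cost of the factorisation used here.

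Section \ref{sec:spde} introduces the spline fields and states the upper and lower bounds. Section \ref{sec:inference} gives the consequences for likelihoods and prediction, and Section \ref{sec:discuss} discusses the scope of the results. The Appendix contains the proofs.

\section{SPDE approach using splines of variable degree}
\label{sec:spde}

Throughout, $\nu>0$ is fixed and $\kappa$ lies in a fixed interval $[\kappa_0,\kappa_1]\subset(0,\infty)$. The sites $\bs_1,\dots,\bs_n\in[0,1]^2$ have mutual distances at least $q\in(0,1/2]$. They may include prediction locations as well as observation locations. We write $\Sig=(r(\bs_i-\bs_j))_{ij}$, and $\preceq$ for the positive semidefinite order. Unless stated otherwise, positive constants $c$ and $C$ depend only on $\nu,\kappa_0,\kappa_1$ and may change from line to line. Note that $n\le Cq^{-2}$.

\subsection{B-form splines and their size}
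\label{subsec:bform}

Let $\Tri$ be a finite triangulation of a polygon $\Omega$. Except in Section \ref{subsec:corner}, the mesh is assumed to extend beyond the data, so that $\Omega\supset[-1,2]^2$. No condition is placed on the shapes of the triangles. Each triangle $T$ has a degree $d_T\ge0$. A \emph{piecewise polynomial} is a function, possibly discontinuous, that is a polynomial of degree at most $d_T$ inside each $T$ and vanishes outside $\Omega$. Its Bernstein form \citep{ls} has
$$N=\sum_{T\in\Tri}\binom{d_T+2}{2}$$
B-coefficients. This is our measure of size.

Our construction needs only one degree. For integers $m\ge2$ and $d\ge4m-3$, let $\cS_d^m(\Tri)$ consist of the piecewise polynomials of degree $d$ that belong to $C^{m-1}(\R^2)$ and whose pieces, including the zero piece outside $\Omega$, have common derivatives up to order $2m-2$ at each vertex. This is a classical superspline space. It has a basis in which each function is supported on one triangle, on the two triangles at an edge, or on the triangles at a vertex \citep{ls}.

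\subsection{SPDE modelling with smooth splines}
\label{subsec:model}

The reproducing kernel Hilbert space of $r$ is $H=H^\alpha(\R^2)$, with norm $\|f\|_H=\|(\kappa^2-\Delta)^{\alpha/2}f\|_{L^2}$. For $\ba\in\R^n$ put
$$f_\ba=\sum_{i=1}^na_i\,r(\cdot-\bs_i),\qquad\text{so that}\qquad\|f_\ba\|_H^2=\ba'\Sig\ba.$$
Every simple kriging surface, with or without a nugget, has this form. We call the $a_i$ its weights.

Let $x_\Tri$ be a centred GF with piecewise polynomial paths and covariance $r_\Tri(\bu,\bv)$. We call $x_\Tri$ a \emph{spline component} of $x$ if $r(\bu-\bv)-r_\Tri(\bu,\bv)$ is a covariance function. Equivalently, $x$ has the law of $x_\Tri$ plus an independent remainder. Let $\Sig_\Tri$ be the covariance matrix of $x_\Tri$ at the sites, and let
$$\delta_\Tri=\on{tr}(\Sig-\Sig_\Tri)=n\sigma^2-\on{tr}\Sig_\Tri$$
be the total variance that it misses there. The Hilbert space of the remainder is contractively contained in $H$ \citep{aron}. Hence the piecewise polynomial $g_\ba=\sum_ia_ir_\Tri(\cdot,\bs_i)$ satisfies
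\begin{equation}\label{defect}
\|f_\ba-g_\ba\|_H^2\le\ba'(\Sig-\Sig_\Tri)\ba .
\end{equation}

The basic example is the least squares solution of (\ref{spde}) for integer $\alpha$. With a local basis $\{\psi_j\}$ of $\cS_d^\alpha(\Tri)\subset H$, it is
\begin{equation}\label{lsq}
x_\Tri=\sum_jw_j\psi_j,\qquad\mathbf{w}\sim\mathcal{N}(\mathbf{0},\mathbf{Q}^{-1}),\qquad\mathbf{Q}_{jk}=\langle\psi_j,\psi_k\rangle_H .
\end{equation}
Its covariance is the reproducing kernel of $\cS_d^\alpha(\Tri)$, and the remainder has the kernel of the orthogonal complement. So it is a spline component, and
\begin{equation}\label{dist}
\sigma^2-\on{var}x_\Tri(\bs)=\on{dist}_H\big(r(\cdot-\bs),\cS_d^\alpha(\Tri)\big)^2 .
\end{equation}
The inner product is local, so $\mathbf{Q}_{jk}=0$ unless the supports of $\psi_j$ and $\psi_k$ share a triangle. Thus $\mathbf{w}$ is a GMRF without any mass lumping. The same projection, onto univariate B-splines, is used by \citet{cunningham}.

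For $\alpha=2$, (\ref{lsq}) gives the least squares matrix $\kappa^4\mathbf{M}+2\kappa^2\mathbf{K}+\mathbf{R}$ of \citet{lgl}, where $\mathbf{M}$, $\mathbf{K}$ and $\mathbf{R}$ are the Gram matrices of the $\psi_j$, of their gradients and of their Laplacians on each triangle. They apply it to splines that are merely continuous, and in that case the limit is not the Mat\'ern field. Indeed, $\on{var}\int\varphi x_\Tri$ is the supremum of $2\int\varphi g-\mathbf{w}'\mathbf{Q}\mathbf{w}$ over splines $g=\sum w_j\psi_j$. The $\mathbf{R}$ term is non-negative and vanishes on linear splines, which become dense in $H^1(\Omega)$ under shape regular refinement. The limiting covariance operator is therefore $(\kappa^4-2\kappa^2\Delta)^{-1}$ with Neumann conditions, which has infinite pointwise variance. This is why we use smooth splines.

\begin{theorem}\label{upper}
Let $0<\eps\le1/2$ and $L=\log(1/(\eps q))$. There are a triangulation $\Tri$ with at most $CnL$ right isosceles triangles and a degree $d\le CL$, so that
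$$N\le CnL^3,$$
with the following property. For every $\kappa\in[\kappa_0,\kappa_1]$ there is a spline component with paths in $\cS_d^{\lceil\alpha\rceil}(\Tri)$ and $\delta_\Tri\le\eps\lambda_{\min}(\Sig)$. Consequently
$$(1-\eps)\Sig\preceq\Sig_\Tri\preceq\Sig,\qquad d_{\mathrm{TV}}\big(\mathcal{N}(\mathbf{0},\Sig_\Tri),\mathcal{N}(\mathbf{0},\Sig)\big)\le\eps .$$
If $\alpha$ is an integer, this component is the GMRF (\ref{lsq}). Otherwise it is a sum of at most $CL^2$ independent scaled GMRFs of that form.
\end{theorem}

The mesh is refined geometrically towards each site and coarsened geometrically away from the data. The comparison is with the stationary field on the whole plane, so boundary effects are included in the error.

\subsection{Approximation properties}
\label{subsec:approx}

We now ask whether other triangles, or degrees that vary over the mesh, can do better. The first answer concerns a single kriging surface. It applies to every method whose predicted surface is a piecewise polynomial, including the Galerkin and mass lumped models, and the mesh may be chosen after seeing the data.

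\begin{theorem}\label{lower}
There are $c,\eps_0>0$ with the following property. Let $0<\eps\le\min(\eps_0,q^{8\nu+4})$, let $\sum_i|a_i|=1$, and let $n_\ba$ be the number of sites with $|a_i|\ge\eps^c$. If a piecewise polynomial $g$ satisfies $\|f_\ba-g\|_{L^2(\Omega)}\le\eps$, then
\begin{equation}\label{main}
2N\ \ge\ \sum_{T\in\Tri}(d_T+1)^2\,\eps^{c/(d_T+1)}\ \ge\ c\,n_\ba\log^3(1/\eps).
\end{equation}
\end{theorem}

Theorem \ref{upper}, applied with a small multiple of $\eps^2$, and (\ref{defect}) give such a $g$ with $N\le Cn\log^3(1/\eps)$. So (\ref{main}) is sharp whenever $n_\ba\ge n/2$. Section \ref{sec:inference} shows that $n_\ba=n$ for typical data once $\eps$ is below a fixed power of $q$. The factor $\eps^{c/(d_T+1)}$ shows that triangles of degree much smaller than $\log(1/\eps)$ contribute very little.

The second answer concerns the law at the sites, and it holds even at constant accuracy. Fix $c_0\in(0,1/2]$ and $C_0\ge1$. We call the sites \emph{well spread} if their mutual distances are at least $n^{-C_0}$ and some $c_0n$ or more of them have mutual distances at least $c_0n^{-1/2}$. For suitable constants this covers regular grids and, with probability tending to one, independent uniform samples.

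\begin{theorem}\label{threshold}
Let the sites be well spread, let $n\ge n_0$ and let $0<\eps\le1/2$. Let $N^*$ be the least number of B-coefficients of a spline component, over all triangulations and degrees, for which $d_{\mathrm{TV}}(\mathcal{N}(\mathbf{0},\Sig_\Tri),\mathcal{N}(\mathbf{0},\Sig))\le\eps$. Then
$$c\,n\log^3(n/\eps)\le N^*\le C\,n\log^3(n/\eps).$$
Any such component whose degrees are all at most $d$ has $N\ge c\,n\,(n/\eps)^{c/(d+1)}$. Here $c$, $C$ and $n_0$ also depend on $c_0$ and $C_0$.
\end{theorem}

Some restriction on the law is needed in Theorem \ref{threshold}. Linear interpolation of the exact values $x(\bs_i)$ has the right law at the sites and only $\mathcal{O}(n)$ coefficients. It gives no computational saving, since its precision matrix is $\Sig^{-1}$, and its predicted surfaces are still subject to Theorem \ref{lower}.

Both lower bounds rest on one observation. Spread the coefficients of a triangle $T$ over $T$ with density proportional to $(b_1b_2b_3)^{-1/2}$, where $b_1,b_2,b_3$ are the barycentric coordinates. Accuracy $\eps$ forces this density to be at least of order $\rho^{-2}\log^2(1/\eps)$ at many points at distance $\rho$ from a site, across order $\log(1/\eps)$ dyadic scales. Since the bound is pointwise, the contributions of different sites add up.

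\subsection{Corner singularities}
\label{subsec:corner}

The same argument applies to the model singularity of $hp$ finite element theory. We identify $\R^2$ with the complex $z$-plane.

\begin{prop}\label{corner}
Let the polygon $\Omega$ coincide in the unit disc with a sector of opening less than $2\pi$ with apex $0$. Let $f\in H^1(\Omega)$ equal $\on{Im}z^\lambda$ on this sector, where $\lambda>0$ is not an integer. There is $C=C(\Omega,f)$ such that every piecewise polynomial $g$ with $N$ B-coefficients, on any triangulation of $\Omega$, satisfies
$$\sum_{T\in\Tri}\|\nabla(f-g)\|^2_{L^2(T)}\ge\exp(-CN^{1/3}).$$
\end{prop}

Hence neither anisotropic triangles nor any distribution of degrees can improve the exponent $1/3$ of \citet{guo}.

\section{Likelihood and prediction}
\label{sec:inference}

The total variation bound in Theorem \ref{upper} is uniform in $\kappa\in[\kappa_0,\kappa_1]$ and invariant under scaling of the field. It therefore passes to any hierarchical model with fixed $\nu$ and with $\kappa$ in this range in which the data depend on $x$ only through its values at the sites. The joint laws of parameters, site values and data differ by at most $\eps$, also for non-Gaussian observations.

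For Gaussian observations the accuracy can be verified without knowing any of our constants. Let the data $\by$ have covariance $\bV=\Sig+\mathbf{D}$, where $\mathbf{D}$ is diagonal with non-negative entries, and put
$$\bV_-=\Sig_\Tri+\mathbf{D},\qquad\bV_+=\bV_-+\delta_\Tri\mathbf{I}.$$
Thus $\bV_+$ is the spline model with a slightly larger nugget. This use of the trace comes from variational Gaussian process regression \citep{titsias,burt}. What is new below is that the resulting bounds are exponentially tight for a sparse planar model.

\begin{prop}\label{certificate}
For every spline component with $\bV_-$ non-singular,
$$\log\det\bV_-+\by'\bV_+^{-1}\by\ \le\ \log\det\bV+\by'\bV^{-1}\by\ \le\ \log\det\bV_++\by'\bV_-^{-1}\by .$$
The exact kriging variance at any site, given any subset of the data, lies between its values under $\Sig_\Tri$ and $\Sig_\Tri+\delta_\Tri\mathbf{I}$. For the component of Theorem \ref{upper}:
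\begin{itemize}
\item[(1)] the two likelihood bounds differ by at most $3\eps(n+\by'\bV^{-1}\by)$;
\item[(2)] the two variance bounds have relative error at most $\eps$;
\item[(3)] the exact and the spline kriging surfaces differ by at most $4\sigma(\eps\,\by'\bV^{-1}\by)^{1/2}$ at every point of $\R^2$.
\end{itemize}
\end{prop}

When $\mathbf{D}$ is positive definite, these quantities are obtained by the usual GMRF computations. Let $\mathbf{Q}$ be the precision matrix of the weights $\mathbf{w}$, stacked over the summands if $\alpha$ is fractional, and let $\mathbf{A}$ map them to the site values. One needs Cholesky factors of matrices of the form $\mathbf{Q}$ and $\mathbf{Q}+\mathbf{A}'\mathbf{D}^{-1}\mathbf{A}$, and the entries of their inverses on the sparsity pattern \citep{erisman}. Assign each basis function to a vertex common to all triangles of its support. The block pattern then lies in the planar graph of $\Tri$, and the blocks have size $\mathcal{O}(L^4)$. Nested dissection \citep{lrt} therefore takes $n^{3/2}L^{\mathcal{O}(1)}$ arithmetic operations. Up to logarithms, this is the cost of linear elements with one vertex per site.

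Finally we check the condition on the weights in Theorem \ref{lower}. Suppose that $\by\sim\mathcal{N}(\mathbf{0},\bV)$ and $\mathbf{D}\preceq C\mathbf{I}$. The weights $\ba=\bV^{-1}\by$ are Gaussian, with standard deviations between $cn^{-1/2}$ and $Cq^{-\lceil\alpha\rceil}$ by (\ref{lmin}) below. Outside an event of probability $Cq^{-\lceil\alpha\rceil-3}\eps^{c/2}$ we therefore have $\sum_i|a_i|\le\eps^{-c/2}$ and $\min_i|a_i|\ge\eps^{c/2}$. After normalisation this gives $n_\ba=n$.

\section{Discussion}
\label{sec:discuss}

For inference from point data at high accuracy, raising the degree changes the convergence of the SPDE approach from algebraic to exponential, provided the mesh is graded towards the sites. A single degree of order $\log(1/\eps)$ is enough, bounded degrees are not, and varying the degree between triangles saves at most a constant factor in the regimes of Theorems \ref{lower} and \ref{threshold}.

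The results have several limits. The field between the sites is not approximated exponentially well, so a location where an accurate posterior variance is wanted must be listed as a site. Theorem \ref{threshold} concerns the latent values, or noise-free data, and gives no lower bound for the law of data with a fixed positive nugget. The lower bounds count B-coefficients. They do not bound the dimension of a specially chosen subspace, and they do not apply to non-polynomial bases. The constants have not been optimised, the operation count assumes exact arithmetic, and we report no numerical experiments, so the sample sizes at which the construction pays off remain to be determined. Fields with spatially varying $\kappa$ are not covered. For these the two-sided bounds would also need a substitute for the known marginal variance.

\appendix
\section{Appendix}

We write $\cB(\bv,\rho)$ for the open disc with centre $\bv$ and radius $\rho$, and $\cB_\rho=\cB(\mathbf{0},\rho)$. The tensor of all derivatives of order $j$ is $D^jf$, and $\|\ba\|_1=\sum_i|a_i|$. The letter $\Pi$ always denotes a polynomial of degree at most $2\nu+2$.

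\subsection{Preliminaries on the Mat\'ern covariance}
\label{app:prelim}

Let $\Phi(\bu)=|\bu|^{2\nu}\log|\bu|$ if $\nu$ is an integer, and $\Phi(\bu)=|\bu|^{2\nu}$ otherwise. For each $\rho>0$, the difference $\Phi(\rho\bu)-\rho^{2\nu}\Phi(\bu)$ is a polynomial of degree at most $2\nu$. Put $l=\lfloor2\nu\rfloor+1$ and $\gamma=l-2\nu\in(0,1]$. The series for $K_\nu$ gives $r(\bu)=R_1(|\bu|^2)+R_2(|\bu|^2)\Phi(\bu)$, where $R_1$ and $R_2$ are entire and $R_2(0)=c_\nu\ne0$. Since $r$ and its derivatives decay exponentially, there is a polynomial $\Pi_0$ of degree less than $l$ such that, for all $\bu\neq\mathbf{0}$,
\begin{equation}\label{expand}
|r(\bu)-c_\nu\Phi(\bu)-\Pi_0(\bu)|\le C|\bu|^l,\qquad|D^jr(\bu)|\le C|\bu|^{2\nu-j}\quad(j=l,\ l+2).
\end{equation}

Suppose that $\ba$ is supported on sites with mutual distances at least $q$, and that $a_i\ne0$. Let $\rho=\theta q$ with $\theta\le1/2$. Given a function $g$, define its magnification at $\bs_i$ by
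\begin{equation}\label{magnify}
G(\bu)=g(\bs_i+\rho\bu)/(c_\nu a_i\rho^{2\nu}).
\end{equation}
Apply the first bound in (\ref{expand}) to the $i$th term of $f_\ba$, and Taylor's formula with the second bound to the other terms. This gives
\begin{equation}\label{zoom}
\inf_\Pi\|G-\Phi-\Pi\|_{L^2(\cB_1)}\le\frac{C}{|a_i|}\Big(\theta^\gamma\|\ba\|_1+\rho^{-2\nu-1}\inf_\Pi\|f_\ba-g-\Pi\|_{L^2(\cB(\bs_i,\rho))}\Big).
\end{equation}

We need two further facts. Let $m=\lceil\alpha\rceil$. First, for $f\in H$,
\begin{equation}\label{poincare}
\inf_\Pi\|f-\Pi\|_{L^2(\cB(\bv,\rho))}\le C\rho^\alpha\|f\|_H .
\end{equation}
Indeed, the part of $f$ with frequencies above $1/\rho$ has $L^2$ norm at most $\rho^\alpha\|f\|_H$. The remaining part $f_0$ has $\|D^mf_0\|_{L^2}\le\rho^{\alpha-m}\|f\|_H$, and the Bramble--Hilbert lemma applies to it. Second,
\begin{equation}\label{lmin}
\lambda_{\min}(\Sig)\ge cq^{2m}.
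\end{equation}
To see this, take a smooth $\chi$ supported in $\cB_{1/2}$ with $\chi(\mathbf{0})=1$, and let $g=\sum_ia_i\chi((\cdot-\bs_i)/q)$. Then $|\ba|^2=\langle f_\ba,g\rangle_H\le C\|f_\ba\|_H\|g\|_{H^m}\le Cq^{-m}|\ba|\,\|f_\ba\|_H$.

\subsection{Proof of Theorem \ref{upper}}
\label{app:upper}

We first treat integer order, over a wide range of $\kappa$. The proof combines a quadtree mesh \citep{beg} with the partition of unity method of \citet{melenk}.

\begin{lemma}\label{hp}
Let $\alpha=m\ge2$ be an integer and let $h>0$ be sufficiently small. There are a triangulation with at most $Cn\log(1/h)$ right isosceles triangles and a degree $d\le C\log(1/h)$ such that the field (\ref{lsq}) satisfies
$$\sigma^2-\on{var}x_\Tri(\bs_i)\le C(nh)^{1/2}\sigma^2$$
for all $i$ and all $\kappa\in[h^{1/2},h^{-1/2}]$. The constants depend only on $m$.
\end{lemma}

\pf \emph{Interior estimates.} Suppose that $(\kappa^2-\Delta)^mg=0$ in $\cB=\cB(\bv,\rho)$. Then $g(\bu)e^{\mathrm{i}\kappa y}$ is polyharmonic of order $m$ in the three variables $(\bu,y)$. The Cauchy estimates for polyharmonic functions \citep{acl} give, on $\cB(\bv,\rho/2)$ and for all $k\ge0$,
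\begin{equation}\label{cauchy}
|D^kg|\le C^{k+1}k!\,\rho^{-k-1}\|g\|_{L^2(\cB)},\qquad\kappa|g|\le C\rho^{-2}\|g\|_{L^2(\cB)}.
\end{equation}
The second bound comes from one derivative in $y$. The constants do not depend on $\kappa$.

\emph{The mesh.} Let $\varrho(\bu)=h+\min_j|\bu-\bs_j|$, a $1$-Lipschitz function, and let $\theta\le1/4$ be a constant fixed below. Let $\Omega$ be the square of side $3/h$ concentric with $[0,1]^2$. Starting from $\Omega$, split a square into four whenever its diameter exceeds $\theta$ times the minimum of $\varrho$ on it. Each final square $Q$ satisfies
$$\theta\varrho(\bu)/3\le\on{diam}Q\le\theta\varrho(\bu)\qquad(\bu\in Q),$$
where the left inequality holds because its parent was split. Touching squares thus differ in size by a factor at most $2$. Join the centre of each square to its corners, and to those midpoints of its sides that are corners of other squares. This gives a triangulation by right isosceles triangles. Their number is at most
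$$C\theta^{-2}\int_\Omega\varrho^{-2}\le C\theta^{-2}\sum_j\int_\Omega(h+|\bu-\bs_j|)^{-2}\,d\bu\le C\theta^{-2}n\log(1/h).$$
For a vertex $\bv$ write $\varrho_\bv=\varrho(\bv)$ and $\cB_\bv=\cB(\bv,\varrho_\bv/2)$. The union $\omega_\bv$ of the triangles at $\bv$ lies within distance $\theta\varrho_\bv$ of $\bv$. The discs $\cB_\bv$ have bounded overlap: if $\bu\in\cB_\bv$, then $\bv$ lies within $\varrho(\bu)$ of $\bu$, in a square of size comparable to $\varrho(\bu)$.

\emph{Partition of unity.} The classical $C^{m-1}$ element of degree $4m-3$ \citep{bz} is determined by the derivatives up to order $2m-2$ at the vertices, the $j$th normal derivative at $j$ points of each edge for $1\le j<m$, and the derivatives up to order $m-3$ at the centroids. Let $\phi_\bv$ have value $1$ at $\bv$, value $1/3$ at the centroids in $\omega_\bv$ if $m\ge3$, and all other data zero. Then $\phi_\bv$ is supported in $\omega_\bv$, $\sum_\bv\phi_\bv=1$ on $\Omega$, and $|D^k\phi_\bv|\le C\varrho_\bv^{-k}$ for $k\le m$. Put $p=m+\lceil\log_2(1/h)\rceil$ and $d=p+4m-3$. If the $P_\bv$ are polynomials of degree at most $p$, with $P_\bv=0$ for $\bv\in\partial\Omega$, then $g=\sum_\bv\phi_\bv P_\bv$ belongs to $\cS_d^m(\Tri)$.

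Let $f=r(\cdot-\bs_i)$ and $e=\sum_{k=0}^m\binom mk\kappa^{2(m-k)}|D^kf|^2$, so that $\int e=\|f\|_H^2=\sigma^2$. With $\kappa_\bv=\kappa+1/\varrho_\bv$, Leibniz's rule gives
$$\|f-g\|_H^2\le\int_{\R^2\setminus\Omega}e+C\sum_\bv\mathcal{E}_\bv,\qquad\mathcal{E}_\bv=\sum_{j=0}^m\kappa_\bv^{2(m-j)}\|D^j(f-P_\bv)\|^2_{L^2(\omega_\bv)} .$$
We distinguish three kinds of vertices.

\emph{Interior vertices with $\varrho_\bv\ge2h$.} Here $\cB_\bv$ contains no site. Apply (\ref{cauchy}) to $D^mf$ if $\kappa\varrho_\bv\le1$, and to $\kappa^mf$ otherwise. In both cases, on $\cB(\bv,\varrho_\bv/4)$,
$$|D^{p+1}f|\le C_1^{\,p}(p+1)!\,\varrho_\bv^{-p-2}\kappa_\bv^{-m}\Big(\int_{\cB_\bv}e\Big)^{1/2},$$
where $C_1\ge1$ depends only on $m$. Fix $\theta=1/(4C_1)$ and let $P_\bv$ be the Taylor polynomial of $f$ of degree $p$ at $\bv$. Then $\mathcal{E}_\bv\le Cp^{2m}16^{-p}\int_{\cB_\bv}e$. These vertices contribute at most $Ch\sigma^2$ in total.

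\emph{Vertices with $\varrho_\bv<2h$.} Here $\kappa_\bv\le C/\varrho_\bv$. The Bramble--Hilbert lemma gives $P_\bv$ of degree less than $m$ with $\mathcal{E}_\bv\le C\|D^mf\|^2_{L^2(\cB_\bv)}$. The union of these discs has area at most $4\pi nh^2$. The tensor $D^mr$ has at most a logarithmic singularity, so it lies in $L^4$, and scaling gives $\|D^mf\|^2_{L^4}=C\kappa\sigma^2$. By H\"older's inequality these vertices contribute at most $Cn^{1/2}h\kappa\sigma^2\le C(nh)^{1/2}\sigma^2$.

\emph{Boundary vertices and the exterior.} For $\bv\in\partial\Omega$ we have $\varrho_\bv\ge1/h$, so $\kappa_\bv\le2\kappa$ and $\mathcal{E}_\bv\le C\int_{\omega_\bv}e$. These sets $\omega_\bv$ and $\R^2\setminus\Omega$ lie in $U=\{\varrho\ge1/(2h)\}$, where $(\kappa\varrho)^{-2}\le4h$. The second bound in (\ref{cauchy}), applied to each $D^kf$, gives
$$e(\bu)\le Ch\,\varrho(\bu)^{-2}\int_{\cB(\bu,\varrho(\bu)/2)}e\qquad(\bu\in U).$$
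By Fubini's theorem $\int_Ue\le Ch\sigma^2$. The lemma now follows from (\ref{dist}). \epf

For integer $\alpha$, Lemma \ref{hp} gives
\begin{equation}\label{gap}
\delta_\Tri\le Cn^{3/2}h^c .
\end{equation}
For fractional $\alpha$ we obtain the same bound from a mixture. Sums of independent GMRFs are used for this purpose by \citet{bsx}, and the quadrature is of the kind used by \citet{bkk} and, with $hp$ elements, by \citet{banjai}.

Let $m=\lceil\alpha\rceil$, $s=m-\alpha$ and $k=1/\log(1/h)$. The function $y\mapsto e^{sy}(1+e^y)^{-m}$ has Fourier transform $\mathrm{B}(s+\mathrm{i}\omega,\alpha-\mathrm{i}\omega)$, where $\mathrm{B}$ is the beta function. Poisson summation gives, for every $\lambda>0$,
$$\bigg|\frac{k\lambda^\alpha}{\mathrm{B}(s,\alpha)}\sum_{j\in\mathbb{Z}}\frac{e^{sjk}}{(\lambda+e^{jk})^m}-1\bigg|\le\mu:=2\sum_{j\ge1}\frac{|\mathrm{B}(s+2\pi\mathrm{i}j/k,\ \alpha-2\pi\mathrm{i}j/k)|}{\mathrm{B}(s,\alpha)},$$
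and $\mu\le Ch$ by Stirling's formula. Put $\pi_j=ke^{sjk}/((1+\mu)\mathrm{B}(s,\alpha))$, and let $r_j$ be the Mat\'ern covariance of order $m$ with inverse range $(\kappa^2+e^{jk})^{1/2}$. Taking $\lambda=\kappa^2+|\boldsymbol{\xi}|^2$ shows that the spectral density of $\sum_j\pi_jr_j$ lies between $1-2\mu$ and $1$ times that of $r$.

Keep the indices with $|jk|\le\frac12\log(1/h)$. There are at most $\log^2(1/h)+1$ of them, and for small $h$ their inverse ranges lie in $[h^{1/2},h^{-1/2}]$. Let $x_j$ be independent fields (\ref{lsq}) for these $r_j$, on the mesh of Lemma \ref{hp}, and put $x_\Tri=\sum_j\pi_j^{1/2}x_j$. This is a spline component. Since $r_j(\mathbf{0})=C(\kappa^2+e^{jk})^{1-m}$, the discarded indices carry variance at most $C(h^{s/2}+h^{\nu/2})$. Together with Lemma \ref{hp} this proves (\ref{gap}).

Now choose $h=(\eps q)^{C_2}$ with a large constant $C_2$. Then (\ref{gap}), (\ref{lmin}) and $n\le Cq^{-2}$ give $\delta_\Tri\le\eps\lambda_{\min}(\Sig)$, and $\log(1/h)=C_2L$. Let $e_1,\dots,e_n\ge0$ be the eigenvalues of
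\begin{equation}\label{Emat}
\mathbf{E}=\Sig^{-1/2}(\Sig-\Sig_\Tri)\Sig^{-1/2}.
\end{equation}
Their sum is at most $\eps$, which gives the matrix inequalities. The Kullback--Leibler divergence of $\mathcal{N}(\mathbf{0},\Sig_\Tri)$ from $\mathcal{N}(\mathbf{0},\Sig)$ is $\frac12\sum_j(-e_j-\log(1-e_j))\le\eps^2/2$. Pinsker's inequality completes the proof. \epf

\subsection{Piecewise polynomials near a singularity}
\label{app:sing}

For a line segment $J$ and a real or complex function $F$, let $\|F\|_J$ be the root mean square of $F$ on $J$. Let $E_k(F,J)$ be the minimum of $\|F-P\|_J$ over polynomials $P$ of degree less than $k$. The first lemma says that $\Phi$ is hard to approximate on any segment whose line does not pass very close to the origin.

\begin{lemma}\label{line}
There is an integer $A=A(\nu)>4\nu+2$ with the following property. Let $J$ be a segment of length $\ell\le\rho/2$ that contains a point at distance $\rho\le1$ from the origin, and let $\beta$ be the distance of its line from the origin. Then
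$$E_k(\Phi,J)\ge\beta^A(\ell/\rho)^{Ak}\qquad(k\ge A).$$
\end{lemma}

\pf By the scaling property of $\Phi$, it suffices to prove $E\ge\beta^{4\nu+2}\ell^{Ak}$ when $\rho=1$ and $0<\beta\le1$, where $E=E_k(\Phi,J)$. Parametrise the line by arc length $t$ so that $|\bu|^2=V(t)=t^2+\beta^2$. Then $J\subset[-2,2]$ and $1/4\le V\le9/4$ on $J$.

Let $P=\sum_jp_jt^j$ be the best approximation, and let $F=\Phi-P$. Both $\|P\|_J$ and $E$ are at most $\|\Phi\|_J\le C$. Markov's inequality gives $\|F''\|_J\le Ck^4\ell^{-2}$, and so by interpolation
$$\|F'\|_J\le C\|F\|_J^{1/2}\big(\|F''\|_J+\ell^{-2}\|F\|_J\big)^{1/2}\le Ck^2\ell^{-1}E^{1/2}.$$
Consider the operator $\mathcal{T}F=VF'-2\nu tF$. We have $\mathcal{T}\Phi=tV^\nu$ if $\nu$ is an integer, and $\mathcal{T}\Phi=0$ otherwise. So $\mathcal{T}F$ is a polynomial of degree at most $k$. Expanding it in the Legendre polynomials of $J$ shows that its coefficients in $t$ are at most $(C/\ell)^k\|\mathcal{T}F\|_J$. Since $\ell\le1/2$, they are at most $\xi=\ell^{-Ck}E^{1/2}$. If $\tau_j$ denotes the coefficient of $t^{j+1}$ in $\mathcal{T}\Phi$, and $p_{-1}=0$, this reads
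\begin{equation}\label{rec}
|(j-2\nu)p_j+(j+2)\beta^2p_{j+2}-\tau_j|\le\xi\qquad(j\ge-1).
\end{equation}
Descending from $j=k-1$ gives $|p_j|\le C^k\xi$ for all $j>2\nu$.

If $\nu$ is an integer, then $\tau_{2\nu}=1$, and (\ref{rec}) with $j=2\nu$ gives $1\le C^k\xi$. If $2\nu$ is not an integer, the descent continues to $j=0$. If $2\nu$ is odd, it continues through all even $j$, and ascending from $j=-1$ gives $|p_j|\le C\beta^{-j-1}\xi$ for odd $j\le2\nu$. In the last two cases
$$4^{-\nu}\le\|\Phi\|_J\le E+\|P\|_J\le C^k\beta^{-2\nu-1}\xi .$$
In every case $E\ge\beta^{4\nu+2}\ell^{Ak}$ for $A$ large enough. \epf

The second lemma says that a polynomial of high degree behaves, on a short subinterval, like one of proportionally lower degree.

\begin{lemma}\label{bernstein}
Let $G$ be a polynomial of degree at most $d$ on $I=[0,w]$. Let $0<t_0<w$ and $y=(t_0(w-t_0))^{1/2}$. For every interval $J\subset I$ of length $\ell$ containing $t_0$, and every $k\ge1$,
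$$E_k(G,J)\le\Big(\frac{2(d+1)\ell}{ky}\Big)^k\ell^{-1/2}\|G\|_{L^2(I)} .$$
\end{lemma}

\pf If $G$ has coefficients $G_j$ in the orthonormal Legendre basis of an interval $[a,b]$, then \citep[see][]{schwab}
$$\int_a^b\big((t-a)(b-t)\big)^k|G^{(k)}|^2\,dt=\sum_{j\ge k}\frac{(j+k)!}{(j-k)!}|G_j|^2 .$$
For $k\le j\le d$ the ratio of factorials lies between $(2k)!$ and $(d+1)^{2k}$. On $J=[a,b]$ we have $(t-a)/t\le\ell/b\le\ell/t_0$, and likewise $(b-t)/(w-t)\le\ell/(w-t_0)$. Using the identity first on $J$ and then on $I$ gives
$$(2k)!\,\ell\,E_k(G,J)^2\le(\ell/y)^{2k}\int_0^w\big(t(w-t)\big)^k|G^{(k)}|^2\,dt\le\Big(\frac{(d+1)\ell}{y}\Big)^{2k}\|G\|^2_{L^2(I)} .$$
Finally, $(2k)!\ge(k/2)^{2k}$. \epf

We now define the density mentioned in Section \ref{subsec:approx}. Fix an integer $A\ge1$ and put $c_*=1/(32A^2)$. For $0<\eta<1$, and for $\bu$ inside a triangle $T$ of area $|T|$ with barycentric coordinates $b_1,b_2,b_3$, let
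$$\Theta_\eta(\bu)=\frac{(d_T+1)^2\,\eta^{c_*/(d_T+1)}}{|T|\,(b_1b_2b_3)^{1/2}} .$$
Set $\Theta_\eta=0$ outside $\Omega$. Dirichlet's integral gives
\begin{equation}\label{dirichlet}
\int_T\Theta_\eta=4\pi(d_T+1)^2\eta^{c_*/(d_T+1)}.
\end{equation}

\begin{lemma}\label{density}
Fix $A$ and $B\ge1$, and let $\eta$ be sufficiently small. Let $\Tri$ triangulate any polygon $\Omega$. Let a piecewise polynomial $G$ and a function $F$ satisfy
$$\|G\|_{L^2(\Omega)}\le\eta^{-B},\qquad\|G-F\|_{L^2(\Omega\cap\cB_1)}\le\eta .$$
Let $X$ be a measurable set of points $\bu$, each interior to some triangle $T$, such that $\eta^{1/4}\le|\bu|\le1/2$ and
\begin{equation}\label{hard}
E_k(F,J)\ge\eta^{1/8}(\ell/|\bu|)^{Ak}\qquad(k\ge A)
\end{equation}
for every segment $J\subset T$ of length $\ell\le|\bu|/2$ that contains $\bu$ and is parallel to an edge of $T$. Then
$$\int_{\cB_1}\Theta_\eta\ge c\log^2(1/\eta)\Big(\int_X|\bu|^{-2}\,d\bu-1\Big).$$
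The constants depend only on $A$ and $B$.
\end{lemma}

\pf For $\bu$ inside $T$, let $I_j(\bu)$ be the chord of $T$ through $\bu$ on which $b_j$ is constant. Call $\bu\in\cB_1$ \emph{good} if, for $j=1,2,3$:
\begin{itemize}
\item[(a)] $\|(G-F)1_{\cB_1}\|_J^2\le\eta$ for every segment $J\subset I_j(\bu)$ containing $\bu$;
\item[(b)] $\|G\|^2_{L^2(I_j(\bu))}\le\eta^{-2B-1}$.
\end{itemize}
Apply the weak type inequality for the one-dimensional maximal function on each chord, integrate over parallel chords, and sum over $j$ and $T$. This shows that (a) fails on a set of area at most $6\eta^{-1}\eta^2=6\eta$. For given $T$ and $j$, the offsets of the chords that violate (b) have measure at most $\eta^{2B+1}\|G\|^2_{L^2(T)}$, and each chord meets $\cB_1$ in length at most $2$. So (b) also fails on area at most $6\eta$. Points that are not good therefore contribute at most $12\eta^{1/2}\le1$ to $\int_X|\bu|^{-2}$.

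Fix a good point $\bu\in X$ in a triangle $T$. Write $\rho=|\bu|$, $d=d_T$, $\Lambda=\log(1/\eta)$ and $t=\Lambda/(d+1)$. The point $\bu$ divides $I_j(\bu)$ into two parts. Let $y=y_j$ be the geometric mean of their lengths, so that the chord has length at least $2y$. We claim that
\begin{equation}\label{claim}
y/\rho\le Ct^{-1}e^{-t/(8A^2)}.
\end{equation}
Let $J\subset I_j(\bu)$ contain $\bu$ and have length $\ell\le\rho/2$, and let $k\ge A$. By (\ref{hard}) and (a),
\begin{equation}\label{impl}
(\ell/\rho)^{Ak}\ge\eta^{1/4}\quad\Longrightarrow\quad E_k(G,J)\ge\eta^{3/8}-\eta^{1/2}\ge\eta^{1/2}.
\end{equation}
Put $k_0=\lfloor\Lambda/(4A\log2)\rfloor$. Then $2^{-Ak_0}\ge\eta^{1/4}$, and $k_0\ge2A$ for small $\eta$.

Suppose first that $d+A\le k_0$. Take $k=d+A$ and $\ell=\min(y,\rho/2)$. Since $E_k(G,J)=0$, (\ref{impl}) forces $(\ell/\rho)^{Ak}<\eta^{1/4}$. This excludes $\ell=\rho/2$, so $\ell=y$. As $k\le A(d+1)$, we get $y/\rho\le e^{-t/(4A^2)}$, which implies (\ref{claim}).

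Suppose next that $d+A>k_0$. Then $t\le C$, and we must show $y/\rho\le C/t$. This is clear if $y\le\rho/2$. Otherwise take $\ell=\rho/2\ge\eta$ and $k=k_0$. By (\ref{impl}), Lemma \ref{bernstein} and (b),
$$\eta^{1/2}\le\Big(\frac{(d+1)\rho}{k_0y}\Big)^{k_0}\eta^{-B-1}.$$
Since $k_0$ is comparable to $\Lambda$, taking $k_0$th roots gives $y/\rho\le C/t$. This proves (\ref{claim}).

Number the vertices of $T$ so that $b_3\ge1/3$ at $\bu$, and let $w_j$ be the length of the edge $b_j=0$. Then $y_1=w_1(b_2b_3)^{1/2}$ and $y_2=w_2(b_1b_3)^{1/2}$. Since $w_1w_2\ge2|T|$, we have $y_1y_2\ge|T|(b_1b_2b_3)^{1/2}$. Multiplying (\ref{claim}) for $j=1,2$ gives $\Theta_\eta(\bu)\ge c\Lambda^2\rho^{-2}$. Integrate over the good points of $X$. \epf

We can now add up the contributions of many singularities.

\begin{lemma}\label{many}
Let $A$ be as in Lemma \ref{line}, fix $B\ge1$, and let $\eta$ be sufficiently small. Let $\cB(\bz_i,100\rho)$, $i=1,\dots,n'$, be disjoint discs in $\Omega$. Suppose that for each $i$ there is a piecewise polynomial $g_i$ on $\Tri$ such that $G_i(\bu)=g_i(\bz_i+\rho\bu)$ satisfies
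$$\|G_i\|_{L^2(\R^2)}\le\eta^{-B},\qquad\inf_\Pi\|G_i-\Phi-\Pi\|_{L^2(\cB_1)}\le\eta .$$
Then, with constants depending only on $\nu$ and $B$,
$$\sum_{T\in\Tri}(d_T+1)^2\eta^{c_*/(d_T+1)}\ge c\,n'\log^3(1/\eta).$$
\end{lemma}

\pf Let $M_i$ be the number of triangles with a vertex in $\cB(\bz_i,100\rho)$. We show that
\begin{equation}\label{onesite}
\int_{\cB(\bz_i,\rho)}\Theta_\eta+\eta^{c_*}M_i\ge c\log^3(1/\eta).
\end{equation}
Summing over $i$ then proves the lemma. Indeed (\ref{dirichlet}) bounds the sum of the integrals, each triangle is counted in at most three of the $M_i$, and $\eta^{c_*}\le(d_T+1)^2\eta^{c_*/(d_T+1)}$.

The left side of (\ref{onesite}) is invariant under similarities, so assume $\bz_i=\mathbf{0}$ and $\rho=1$. Put $\zeta=\eta^{1/(8A)}$. If $M_i>\zeta^{-1/2}$, then $\eta^{c_*}M_i\ge\eta^{-1/(32A)}$ and we are done. Assume therefore that $M_i\le\zeta^{-1/2}$.

Call a point inside a triangle $T$ \emph{aligned} if one of the three lines through it parallel to the edges of $T$ passes within $\zeta$ of the origin. By Lemma \ref{line}, (\ref{hard}) holds for $F=\Phi+\Pi$ at all points with $|\bu|\le1/2$ that are not aligned. We show that there are enough such points.

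Consider the edges that meet $\cB_2$ and have no endpoint in $\cB_{100}$. They cross $\cB_{100}$ without crossing each other, so any two make an angle of at most $2\arcsin(1/50)$. Rotate the plane so that all of them have slope at most $1/20$ in absolute value, and let
$$Y=\{\bu:\ \zeta^{1/8}\le|\bu|\le1/2,\ |u_2|\ge|u_1|\}.$$
Any one triangle contains aligned points of $Y$ of area at most $12\zeta$, since they lie in three strips of width $2\zeta$. We use this bound for the $M_i$ triangles with a vertex in $\cB_{100}$. We also use it for the other triangles that meet $\cB_1$ and have at most one edge meeting $\cB_2$. Each of these covers area at least $1$ in $\cB_2$, so there are at most $13$ of them.

Every remaining triangle $T$ that meets $\cB_1$ has two nearly horizontal edges that cross the strip $|u_1|\le10$. Its vertical section has a length $w_T(u_1)$ that is affine and non-negative on $[-10,10]$, and hence at most $2w_T(0)$ there. The sections at $u_1=0$ do not overlap and lie in $|u_2|\le3$, so $\sum_Tw_T(0)\le6$. For small $\eta$, a line that meets $Y$ and passes within $\zeta$ of the origin has slope at least $1/2$ in absolute value. It therefore meets $T\cap\cB_1$ in length at most $Cw_T(0)$. So the aligned points of $Y\cap T$ have area at most $C\zeta w_T(0)$.

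In total the aligned points of $Y$ have area at most $C\zeta^{1/2}$. Let $X$ consist of the other points of $Y$ that are interior to triangles. Since $|\bu|^{-2}\le\zeta^{-1/4}$ on $Y$,
$$\int_X|\bu|^{-2}\,d\bu\ge\pi\log(\zeta^{-1/8}/2)-C\zeta^{1/4}\ge1+c\log(1/\eta).$$
Lemma \ref{density} now gives (\ref{onesite}). \epf

\subsection{Proof of Theorem \ref{lower}}

Put $\rho=\eps^{1/(4\nu+2)}$, $\omega=\gamma/(24\nu+12)$ and $\eta=\eps^\omega$. The assumption on $\eps$ gives $q\ge\rho^{1/2}$, so $\theta=\rho/q\le\rho^{1/2}$ and $\theta^\gamma\le\eta^3$. For small $\eps_0$, the discs $\cB(\bs_i,100\rho)$ are disjoint and lie in $\Omega$.

At a site with $|a_i|\ge\eta$, define $G$ by (\ref{magnify}). Since $\rho^{-2\nu-1}=\eps^{-1/2}$, (\ref{zoom}) gives
$$\inf_\Pi\|G-\Phi-\Pi\|_{L^2(\cB_1)}\le C\eta^{-1}(\eta^3+\eps^{1/2})\le\eta .$$
Also $\|g\|_{L^2}\le\|r\|_{L^2}+\eps$, so $\|G\|_{L^2}\le C\eta^{-1}\eps^{-1/2}\le\eta^{-1/\omega}$. Lemma \ref{many}, applied to these sites with $B=1/\omega$, gives the second inequality in (\ref{main}) for any sufficiently small $c\le c_*\omega$. The first holds because $(d+1)^2\le2\binom{d+2}{2}$. \epf

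\subsection{Proof of Theorem \ref{threshold}}

The upper bound is Theorem \ref{upper} with $q=n^{-C_0}$. For the lower bound, take a spline component with total variation error at most $\eps$. The eigenvalues $e_j$ of the matrix (\ref{Emat}) lie in $[0,1]$. The Hellinger affinity of the two laws is at least $1-\eps$, and it equals
$$\prod_j\Big(1-\frac{e_j^2}{(2-e_j)^2}\Big)^{1/4}\le\exp\Big(-\frac1{16}\sum_je_j^2\Big).$$
Hence $\sum_je_j^2\le32\eps$ and $\on{tr}\mathbf{E}\le(32n\eps)^{1/2}$.

From now on put $q=c_0n^{-1/2}$, and use only a set of at least $c_0n$ sites with mutual distances at least $q$. Let $K=\binom{l+3}{2}+1$. Partition $[0,1]^2$ into $\lfloor(c_0n/(2K))^{1/2}\rfloor^2$ equal square cells. Their sides are comparable to $q$, so each contains at most $C$ of these sites. The cells with fewer than $K$ of them contain at most $c_0n/2$ in total. Therefore at least $cn$ cells contain $K$ or more.

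In the $i$th such cell choose a non-zero vector $\ba_i$, supported on $K$ of these sites, that annihilates the values of all polynomials of degree at most $l+1$. Scale it so that its entry of largest modulus equals $1$, and let $\bz_i$ be the corresponding site. Then
$$|\ba_i'\Sig\ba_j|\le Cq^{2\nu}(1+|\bz_i-\bz_j|/q)^{-2-\gamma}.$$
For cells that do not touch, this follows from Taylor's formula and the bound on $D^{l+2}r$ in (\ref{expand}). For equal or touching cells, it follows from the first bound in (\ref{expand}) and the scaling property of $\Phi$, because the polynomial terms are annihilated. Summing over $j$ shows that the Gram matrix of the vectors $\Sig^{1/2}\ba_i$ has norm at most $Cq^{2\nu}$. Consequently
$$\sum_i\ba_i'(\Sig-\Sig_\Tri)\ba_i\le Cq^{2\nu}\on{tr}\mathbf{E}\le Cq^{2\nu}(n\eps)^{1/2}.$$
Put $\xi=(\eps/n)^{1/4}$. By (\ref{defect}), at least half of these cells satisfy $\|f_{\ba_i}-g_{\ba_i}\|_H\le Cq^\nu\xi$.

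Let $\theta=\xi^{1/(\nu+\gamma)}$, $\rho=\theta q$ and $\eta=\theta^{\gamma/2}$. For each of these cells let $G_i$ be the magnification (\ref{magnify}) of $g_{\ba_i}$ at $\bz_i$. By (\ref{zoom}) and (\ref{poincare}), for $n\ge n_0$,
$$\inf_\Pi\|G_i-\Phi-\Pi\|_{L^2(\cB_1)}\le C(\theta^\gamma+\theta^{-\nu}\xi)=2C\theta^\gamma\le\eta .$$
Moreover $\|g_{\ba_i}\|_{L^2}\le C\|g_{\ba_i}\|_H\le C$ and $q\ge c_0\xi^2$. Hence $\|G_i\|_{L^2}\le C\rho^{-2\nu-1}\le\eta^{-B}$ for a constant $B$. The discs $\cB(\bz_i,100\rho)$ are disjoint for large $n$, and $\eta$ is a fixed power of $\eps/n$. Lemma \ref{many} therefore gives
$$\sum_{T\in\Tri}(d_T+1)^2(\eps/n)^{c/(d_T+1)}\ge c\,n\log^3(n/\eps),$$
which implies both lower bounds. \epf

\subsection{Proof of Proposition \ref{corner}}

Let $F=z^{\lambda-1}$, so that $F=(2\mathrm{i}/\lambda)\partial_zf$ on the sector. Let $J$ be a segment in the sector, of length $\ell\le\rho/2$, through a point of modulus $\rho\le1/2$. We claim that $E_k(F,J)\ge\rho^A(\ell/\rho)^{Ak}$ for all $k\ge1$, with an integer $A=A(\lambda)$.

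By homogeneity it suffices to treat $\rho=1$ in the infinite sector. Write the best approximation as $P=\sum_jp_jz^j$, and let $E$ be its error. The operator $z\,d/dz-(\lambda-1)$ annihilates $F$ and multiplies $z^j$ by $j+1-\lambda\ne0$. As in the proof of Lemma \ref{line}, the image of $F-P$ is a polynomial with coefficients at most $\ell^{-Ck}E^{1/2}$. The $p_j$ therefore obey a bound of the same form, and $c\le\|F\|_J\le E+\|P\|_J$ proves the claim.

Let $G=(2\mathrm{i}/\lambda)\partial_zg$ on each triangle, and suppose that $\|G-(2\mathrm{i}/\lambda)\partial_zf\|_{L^2(\Omega)}\le\eta$ with $\eta$ small. Then $\|G\|_{L^2(\Omega)}\le\eta^{-1}$. Lemma \ref{density} applies with $X$ the part of the sector where $\eta^{1/(8A)}\le|z|\le1/2$, with the edges of $\Tri$ removed. With (\ref{dirichlet}) it gives $N\ge c\log^3(1/\eta)$. This is false for $\eta=\exp(-CN^{1/3})$ with $C$ large, so the error exceeds this value of $\eta$. \epf

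\subsection{Proof of Proposition \ref{certificate}}

A positive semidefinite matrix is bounded by its trace times the identity. Hence $\Sig_\Tri\preceq\Sig\preceq\Sig_\Tri+\delta_\Tri\mathbf{I}$ and $\bV_-\preceq\bV\preceq\bV_+$, which gives the likelihood bounds. Let $\mathbf{e}_i$ be the $i$th unit vector. The kriging variance at $\bs_i$ is the minimum of $(\mathbf{e}_i-\mathbf{b})'\Sig(\mathbf{e}_i-\mathbf{b})+\mathbf{b}'\mathbf{D}\mathbf{b}$ over vectors $\mathbf{b}$ supported on the observed sites. This is monotone in $\Sig$, which gives the variance bounds.

For the component of Theorem \ref{upper}, $(1-\eps)\Sig\preceq\Sig_\Tri$ and $\Sig_\Tri+\delta_\Tri\mathbf{I}\preceq(1+\eps)\Sig$. This proves (2). It also proves (1), since $\log\frac{1+\eps}{1-\eps}$ and $\frac1{1-\eps}-\frac1{1+\eps}$ are at most $3\eps$ for $\eps\le1/2$.

The two kriging surfaces are $f_\ba$ and $g_{\mathbf{b}}$, with $\ba=\bV^{-1}\by$ and $\mathbf{b}=\bV_-^{-1}\by$. Put $\bz=\bV^{-1/2}\by$ and $\mathbf{F}=\mathbf{I}-\bV^{-1/2}\bV_-\bV^{-1/2}$. Then $\mathbf{0}\preceq\mathbf{F}\preceq\eps\mathbf{I}$, $\bV^{1/2}\ba=\bz$ and $\bV^{1/2}\mathbf{b}=(\mathbf{I}-\mathbf{F})^{-1}\bz$. By (\ref{defect}),
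$$\|f_\ba-g_{\mathbf{b}}\|_H\le\|f_{\ba-\mathbf{b}}\|_H+\|f_{\mathbf{b}}-g_{\mathbf{b}}\|_H\le2\eps|\bz|+2\eps^{1/2}|\bz|.$$
Since $|f(\bu)|\le\sigma\|f\|_H$ for all $f\in H$ and $\bu\in\R^2$, this proves (3). \epf

\begin{thebibliography}{99}

\bibitem[Almeida-Sousa et~al.(2026)]{abs}
Almeida-Sousa, K.~J.~R., D.~Bolin, and A.~B. Simas (2026). Mass lumping and numerical quadrature for approximation of fractional elliptic differential equations driven by Gaussian white noise. arXiv:2608.08658.

\bibitem[Aronszajn(1950)]{aron}
Aronszajn, N. (1950). Theory of reproducing kernels. \emph{Trans. Amer. Math. Soc.} 68, 337--404.

\bibitem[Aronszajn et~al.(1983)]{acl}
Aronszajn, N., T.~M. Creese, and L.~J. Lipkin (1983). \emph{Polyharmonic Functions}. Clarendon Press.

\bibitem[Banjai et~al.(2023)]{banjai}
Banjai, L., J.~M. Melenk, and C.~Schwab (2023). Exponential convergence of $hp$ FEM for spectral fractional diffusion in polygons. \emph{Numer. Math.} 153, 1--47.

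\bibitem[Bern et~al.(1994)]{beg}
Bern, M., D.~Eppstein, and J.~Gilbert (1994). Provably good mesh generation. \emph{J. Comput. System Sci.} 48, 384--409.

\bibitem[Bolin et~al.(2020)]{bkk}
Bolin, D., K.~Kirchner, and M.~Kov\'acs (2020). Numerical solution of fractional elliptic stochastic PDEs with spatial white noise. \emph{IMA J. Numer. Anal.} 40, 1051--1073.

\bibitem[Bolin et~al.(2024a)]{bms}
Bolin, D., V.~Mehandiratta, and A.~B. Simas (2024a). Linear cost and exponentially convergent approximation of Gaussian Mat\'ern processes on intervals. arXiv:2410.13000.

\bibitem[Bolin et~al.(2024b)]{bsx}
Bolin, D., A.~B. Simas, and Z.~Xiong (2024b). Covariance-based rational approximations of fractional SPDEs for computationally efficient Bayesian inference. \emph{J. Comput. Graph. Statist.} 33, 64--74.

\bibitem[Bramble and Zl\'amal(1970)]{bz}
Bramble, J.~H. and M.~Zl\'amal (1970). Triangular elements in the finite element method. \emph{Math. Comp.} 24, 809--820.

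\bibitem[Burt et~al.(2020)]{burt}
Burt, D.~R., C.~E. Rasmussen, and M.~van der Wilk (2020). Convergence of sparse variational inference in Gaussian processes regression. \emph{J. Mach. Learn. Res.} 21(131), 1--63.

\bibitem[Cox and Kirchner(2020)]{cox}
Cox, S.~G. and K.~Kirchner (2020). Regularity and convergence analysis in Sobolev and H\"older spaces for generalized Whittle--Mat\'ern fields. \emph{Numer. Math.} 146, 819--873.

\bibitem[Cunningham et~al.(2023)]{cunningham}
Cunningham, H.~J., D.~A. de Souza, S.~Takao, M.~van der Wilk, and M.~P. Deisenroth (2023). Actually sparse variational Gaussian processes. In \emph{Proceedings of AISTATS 2023}.

\bibitem[DeVore and Scherer(1980)]{devore}
DeVore, R. and K.~Scherer (1980). Variable knot, variable degree spline approximation to $x^\beta$. In \emph{Quantitative Approximation}, 121--131. Academic Press.

\bibitem[Erisman and Tinney(1975)]{erisman}
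Erisman, A.~M. and W.~F. Tinney (1975). On computing certain elements of the inverse of a sparse matrix. \emph{Comm. ACM} 18, 177--179.

\bibitem[Gui and Babu\v{s}ka(1986)]{gui}
Gui, W. and I.~Babu\v{s}ka (1986). The $h$, $p$ and $h$-$p$ versions of the finite element method in 1 dimension, Part II. \emph{Numer. Math.} 49, 613--657.

\bibitem[Guinness(2022)]{guinness}
Guinness, J. (2022). Inverses of Mat\'ern covariances on grids. \emph{Biometrika} 109, 535--541.

\bibitem[Guo and Babu\v{s}ka(1986)]{guo}
Guo, B. and I.~Babu\v{s}ka (1986). The $h$-$p$ version of the finite element method, Parts 1 and 2. \emph{Comput. Mech.} 1, 21--41 and 203--220.

\bibitem[Lai and Schumaker(2007)]{ls}
Lai, M.-J. and L.~L. Schumaker (2007). \emph{Spline Functions on Triangulations}. Cambridge University Press.

\bibitem[Lindgren et~al.(2011)]{lrl}
Lindgren, F., H.~Rue, and J.~Lindstr\"om (2011). An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach. \emph{J. R. Stat. Soc. B} 73, 423--498.

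\bibitem[Lipton et~al.(1979)]{lrt}
Lipton, R.~J., D.~J. Rose, and R.~E. Tarjan (1979). Generalized nested dissection. \emph{SIAM J. Numer. Anal.} 16, 346--358.

\bibitem[Liu et~al.(2015)]{lgl}
Liu, X., S.~Guillas, and M.-J. Lai (2015). Efficient spatial modelling using the SPDE approach with bivariate splines. arXiv:1503.03761.

\bibitem[Melenk and Babu\v{s}ka(1996)]{melenk}
Melenk, J.~M. and I.~Babu\v{s}ka (1996). The partition of unity finite element method: basic theory and applications. \emph{Comput. Methods Appl. Mech. Engrg.} 139, 289--314.

\bibitem[Sanz-Alonso and Yang(2022)]{say}
Sanz-Alonso, D. and R.~Yang (2022). Finite element representations of Gaussian processes: balancing numerical and statistical accuracy. \emph{SIAM/ASA J. Uncertain. Quantif.} 10, 1323--1349.

\bibitem[Sch\"afer et~al.(2021)]{sko}
Sch\"afer, F., M.~Katzfuss, and H.~Owhadi (2021). Sparse Cholesky factorization by Kullback--Leibler minimization. \emph{SIAM J. Sci. Comput.} 43, A2019--A2046.

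\bibitem[Schwab(1998)]{schwab}
Schwab, C. (1998). \emph{$p$- and $hp$-Finite Element Methods}. Clarendon Press.

\bibitem[Titsias(2014)]{titsias}
Titsias, M.~K. (2014). Variational inference for Gaussian and determinantal point processes. NIPS Workshop on Advances in Variational Inference.

\bibitem[Whittle(1954)]{whittle}
Whittle, P. (1954). On stationary processes in the plane. \emph{Biometrika} 41, 434--449.

\end{thebibliography}

\end{document}
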